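\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}

\title{Bounding Procedures for the Dynamic Repairman Problem at Every Load with Application to Perimeter Patrol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle serves alerts that arrive at random at $m$ stations on a road network, and is to be routed so as to minimize the mean waiting time. The state space of this dynamic program is exponential in $m$, and its effective horizon grows without bound as the load approaches one. We show that neither prevents an approximation of arbitrary accuracy. We construct a policy, and a lower bound on the cost of all policies, whose gap is at most $\epsilon$ times the sum of the mean cycle time and the $M/G/1$ waiting time. The construction requires one linear program, or one finite search, whose size depends only on $\epsilon$ and the number of edges of the network. The size is {\it independent} of the number and positions of the stations, the arrival rates, the service time distribution and the load. On a perimeter whose alerts are not concentrated near one point, this gives a $(1+\epsilon)$-optimal policy at every load. We also determine the optimal heavy traffic constant on every network, and prove that fixed periodic routes approach it.
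\end{abstract}

\section{Introduction}

Linear programming (LP) formulations of dynamic programs go back to Manne (1960). Combined with state aggregation, they give bounds on the optimal cost of problems that are too large to solve. Park et al.\ (2011) developed this approach for an unmanned vehicle that patrols a perimeter and responds to Poisson alerts at $m$ stations. Using a partial order on the states, they bounded the optimal value from both sides by the values of two smaller Markov decision processes (MDPs). Their bounds are close in a numerical example with four stations. However, the number of partitions still grows like $2^m$, and no a priori estimate of the gap is given. The general error estimates for such approximations deteriorate with the horizon (Whitt 1978, de Farias and Van Roy 2003). This leaves two questions:
\begin{enumerate}
\item Can the gap be made arbitrarily small with a number of partitions that does not grow with the number of stations?
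\item Can this be done for the long-run cost, uniformly in the load on the vehicle?
\end{enumerate}

We answer both in the affirmative for the standard queueing form of the patrol problem. In this form, alerts queue at the stations, service times have a given distribution, and the cost is the mean waiting time. It is known as the dynamic traveling repairman problem on a network, or as the dynamic routing problem for a polling system. The formulation of Park et al.\ has a different cost, based on the worst delay and on the information gained by dwelling. We do not treat that cost.

Optimal routing is understood in special cases. Hofri and Ross (1987) study two queues, Reiman and Wein (1998) study two queues in heavy traffic, and Liu et al.\ (1992) solve fully symmetric systems. Coffman and Gilbert (1987) compare particular policies on a line and a circle. For asymmetric systems, the usual tool is a fixed periodic route, or {\it polling table} (Boxma et al.\ 1991). Olsen and van der Mei (2003) analyze a given table in heavy traffic. Hu et al.\ (2022) optimize the service discipline for a given table when switchover times are long. Bertsimas and Xu (1993) give lower bounds for dynamic policies on networks. In the plane, there are policies that are optimal in light traffic and policies within a constant factor in heavy traffic (Bertsimas and van Ryzin 1991, Bullo et al.\ 2011). Approximation schemes exist for the static repairman problem, in which all requests are known in advance (Sitters 2021). We know of no earlier scheme for the dynamic problem that is uniform in the number of stations and the load, even on a circle.

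Our results are the following.
\begin{itemize}
\item On any network, arbitrarily close upper and lower bounds come from a computation whose size depends only on the accuracy and the number of edges (Theorem~\ref{th:main}).
\item In heavy traffic, periodic routes are asymptotically optimal among {\it all} dynamic policies. The optimal constant is the value of a search problem that involves no queues (Theorems~\ref{th:heavy} and~\ref{th:limit}).
\item At other loads, a single reduced order MDP supplies both the lower bound and the policy (Theorem~\ref{th:LP}).
\item On a perimeter whose alerts are spread out, the guarantee is a relative one (Corollary~\ref{cor:rel}).
\end{itemize}

Section~\ref{sec:model} describes the model. Section~\ref{sec:bounds} develops the bounds, Section~\ref{sec:patrol} applies them to a perimeter, and Section~\ref{sec:con} concludes. The longer supporting proofs are in the Appendix.

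\section{Stochastic Dynamic Routing}\label{sec:model}

The {\it network} is a connected graph with $e$ edges of positive length, loops being allowed. We regard it as a continuum with shortest path distance $d$. The $m$ stations may lie anywhere on the edges and do not count as vertices. Thus a perimeter has $e=1$ for every $m$. The {\it circuit} is a shortest closed walk that covers the network. We choose units so that its length is $1$ and the top speed of the vehicle is $1$. Then $d\le 1/2$.

Alerts arrive in a Poisson stream of rate $\alpha$. Each has a location with law $\mu$ on the stations and a service time distributed as $S$, all independent. We assume $\E S^2<\infty$ and $0<\rho:=\alpha\E S<1$. The vehicle stays at the station during a service, and services are not interrupted.

The system starts empty, with the vehicle at a point of its choice. A {\it policy} may use randomization and the whole history, including all arrivals so far. It does not know a service time before that service begins. It may idle, turn anywhere, or pass a station without serving it. Let $A_i$ be the time of the $i$th arrival and $B_i$ the time at which the $i$th service begins. The number of waiting alerts at time $t$ is $\sum_i 1\{A_i\le t<B_i\}$. Accordingly, the mean waiting time, or area under the queue length curve per alert, is
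\[
W(\pi)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E[B_i-A_i],\qquad W^*=\inf_\pi W(\pi).
\]
We write
\[
\beta=1-\rho,\qquad C=\frac1\beta,\qquad W_0=\frac{\alpha\E S^2}{2\beta},\qquad \bar d=\min_z\sum_y\mu(y)\,d(z,y).
\]
Here $C$ is the mean cycle time of a vehicle that repeats the circuit, and $W_0$ is the mean waiting time in the $M/G/1$ queue without travel.

\subsection{The Travel Clock}

We use the ancestral line construction of Fuhrmann and Cooper (1985); see also Resing (1993). The {\it travel clock} runs whenever the vehicle is not serving. From now on, time means the reading of this clock. Services are then instantaneous, and the position of the vehicle is a $1$-Lipschitz function of time, called its {\it route}.

An alert that arrives while the clock runs is a {\it root}. An alert that arrives during the service of $c$ is a {\it child} of $c$. By the independent increments of the Poisson stream, the system can be generated as follows under any policy. Roots arrive at rate $\alpha$, each starts an independent branching family, and all locations are independent with law $\mu$. The service time and descendants of an alert are hidden until it is served. The number $K$ of children of an alert satisfies
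\[
\E K=\rho,\qquad \E K(K-1)=\sigma^2:=\alpha^2\E S^2\ge\rho^2 .
\]
Let $|c|$ be the generation of $c$, with $|c|=1$ for a root. A family has on average $\rho^{j-1}$ members in generation $j$, and $1/\beta$ members in all.

The {\it line} of $c$ is the chain from its root to $c$. We use the same word for the sequence of their locations. Let $r_c$ be the arrival time of the root. The {\it lag} $F_c$ is the time at which $c$ is served, minus $r_c$. It is infinite if $c$ is never served.

A vehicle {\it serves on contact} if it empties every station that it touches. Suppose such a vehicle visits the line of $c$ in order, starting no earlier than $r_c$. Then, by induction, $c$ is served no later than the last of these visits. Equal consecutive locations may be visited at the same instant.

The next lemma is a form of the Fuhrmann--Cooper decomposition that needs no stationarity. Its proof is in the Appendix.

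\begin{lemma}\label{lem:dec}
Let $\pi$ be a policy and let $b>0$.
\begin{enumerate}
\item[(a)] $\displaystyle W(\pi)\ge W_0+\liminf_{t\to\infty}\frac{\beta}{\alpha t}\,\E\sum_{r_c\le t}\min\{F_c,b|c|\}$.
\item[(b)] If $F_c\le b|c|$ for all $c$, then $\displaystyle W(\pi)\le W_0+\limsup_{t\to\infty}\frac{\beta}{\alpha t}\,\E\sum_{r_c\le t}F_c$.
\item[(c)] If $W(\pi)<\infty$, the expected number of alerts with $r_c\le t$ that are not served before time $2t$ is $o(t)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:crude}
We have $W_0+\bar d\,C\le W^*\le W_0+C$. The upper bound holds for the policy that repeats the circuit and serves on contact.
\end{lemma}

\begin{proof}
Under that policy $F_c\le|c|$. Under any policy, $F_c$ is at least the length of the shortest path that starts at the position of the vehicle at time $r_c$ and follows the line of $c$. This path has $|c|$ legs, each of length at most $1/2$ and of mean at least $\bar d$. Now apply Lemma~\ref{lem:dec} with $b=1$, and use $\beta\sum_j j\rho^{j-1}=C$.
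\end{proof}

\section{Bounds using Partitioning}\label{sec:bounds}

The bounds of Lemma~\ref{lem:crude} differ by at least $C/2$. Our main result closes this gap.

\begin{theorem}\label{th:main}
For every $e\ge1$ and $\epsilon>0$ there is a computable number $M(e,\epsilon)$ with the following property. For every instance on a network with $e$ edges, one can construct a policy $\pi$ and a number $W_{low}$ such that
\[
W_{low}\le W^*\le W(\pi)\le W_{low}+\epsilon\,(W_0+C).
\]
They are either given explicitly, or found by comparing at most $M(e,\epsilon)$ periodic routes, or found by solving one LP with at most $M(e,\epsilon)$ variables and constraints.
\end{theorem}

\begin{proof}
The idea is that feedback and a long horizon are never needed together. At high load there are too many alerts for one route to exploit their individual locations. At other loads families die out within a bounded number of generations, so a bounded horizon suffices.

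It is enough to obtain a gap of $9\epsilon(W_0+C)$ when $1/\epsilon\ge4$ is an integer. There are three cases.
\begin{enumerate}
\item Suppose $\alpha\E S^2>1/\epsilon$. Then $C<2\epsilon W_0$, and Lemma~\ref{lem:crude} suffices.

\item Suppose $\alpha\E S^2\le1/\epsilon$ and $\alpha<\epsilon^3$. Then $\rho\le\sigma\le\epsilon$. Use the median policy of Berman et al.\ (1985): wait at a point attaining $\bar d$, and serve the alerts in order of arrival by round trips. This is an $M/G/1$ queue whose service times are at most $S+1$. Since $\beta-\alpha\ge1/2$, the Pollaczek--Khinchine formula gives
\[
W(\pi)\le\bar d+\frac{\alpha\E S^2+2\rho+\alpha}{2(\beta-\alpha)}\le\bar d+(1+\epsilon)W_0+3\epsilon .
\]
The lower bound of Lemma~\ref{lem:crude} suffices again.

\item In the remaining case,
\begin{equation}\label{eq:A}
\alpha\ge\epsilon^3\quad\text{and}\quad\sigma^2\le\alpha/\epsilon .
\end{equation}
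Theorem~\ref{th:heavy} below provides $\beta_0(e,\epsilon)>0$ and gives a gap of $9\epsilon C$ when $\beta\le\beta_0$. Theorem~\ref{th:LP} gives a gap of $\epsilon$ when $\beta>\beta_0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Partitioning the Network}

Let $1/\delta\ge2$ be an integer. We divide time into {\it slots} $[(s-1)\ell,s\ell)$, $s=1,2,\ldots$. We also cut the network at finitely many points that are neither stations nor vertices. The closures of the resulting connected pieces are the {\it cells}. Cut points and vertices are called {\it nodes}.

A cell is {\it heavy} if its $\mu$-measure is at least $\delta$. It is {\it special} if it is heavy or contains a vertex, and {\it ordinary} otherwise. A pair of stations is {\it good} if both lie in the same heavy cell, or if their cells are more than $\ell$ apart. A line is good if all its consecutive pairs are good.

A {\it step} is specified by a cell $Q$ and a node $x\in Q$. The vehicle first goes to $x$ by a shortest path. If $Q$ is ordinary, it then crosses $Q$ to the other end. If $Q$ is special, it makes $1/\delta$ {\it tours} of $Q$, a tour being a shortest closed walk that covers $Q$. A {\it move} starts at a node, makes steps on distinct cells, and goes on to a final node, all within time $(1+\delta)\ell$.

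A route {\it induces} a sequence of steps in each slot. There is one step for each cell touched during the slot, in the order of first contact, and its node is the point of first contact. For a cell containing the initial position, any node of the cell is used. The sequence starts and ends at nodes of cells that contain the initial and final positions of the route, chosen consistently from slot to slot. Note that each step is known at the moment of contact.

\begin{lemma}\label{lem:cells}
One can choose the cut points, and $\ell\le\delta$ with $1/\ell$ an integer, so that:
\begin{enumerate}
\item[(a)] $1/\ell$ and the numbers of cells, nodes and moves are bounded by a computable function of $e$ and $\delta$;
\item[(b)] two independent samples from $\mu$ form a good pair with probability at least $1-3\delta$;
\item[(c)] the sequence induced by any route in any slot is a move.
\end{enumerate}
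\end{lemma}

The proof, given in the Appendix, uses a randomly shifted grid as in Arora (1998).

Given one move per slot, we define the {\it slotted service} of a line $y_1,y_2,\ldots$ released in slot $s_0$. The location $y_1$ is served in the first slot $s\ge s_0$ whose move has a step on its cell. If $y_{i+1}$ and $y_i$ lie in the same heavy cell, they are served in the same slot. Otherwise $y_{i+1}$ is served in the first later slot whose move has a step on its cell. An earlier release can only make every service earlier.

\begin{lemma}\label{lem:comp}
\begin{enumerate}
\item[(a)] Suppose a route visits a good line in order, beginning in slot $s_0$ or later. Under the induced moves, each $y_i$ has its slotted service no later than the slot of its visit.
\item[(b)] A vehicle that performs a sequence of moves visits in order every line of length at most $1/\delta$ that they serve. It visits $y_i$ during the move that serves $y_i$.
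\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use induction on $i$. The cases of $y_1$ and of a pair in one heavy cell are immediate. Otherwise $d(y_i,y_{i+1})>\ell$. Then $y_{i+1}$ is visited in a later slot than $y_i$, and the move induced in that slot has a step on its cell. For (b), the locations served in one slot are either a single location or at most $1/\delta$ locations in a heavy cell. In the latter case, use one tour for each.
\end{proof}

\subsection{Periodic Routes in Heavy Traffic}

In this subsection, put
\[
T=1/\epsilon,\qquad k=T^2,\qquad \delta=1/(3k^2),
\]
and apply Lemma~\ref{lem:cells}. Release a line of $k$ independent samples from $\mu$ in slot $1$. Let $G$ be the largest expected number of them served by a {\it fixed} sequence of $T/\ell$ consecutive moves, and let
\[
w=T/(G+2).
\]
Computing $G$ is a finite search whose size is bounded in terms of $e$ and $\epsilon$. The repeated circuit visits the first $T-1$ samples by time $T-1$. Hence Lemma~\ref{lem:comp}(a) gives $G\ge(T-1)(1-3\delta T)\ge T-2$, and so $w\le1$.

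Let $\pi_\epsilon$ serve on contact along the following route of period $P=T+2$. It makes one circuit, performs a sequence of moves attaining $G$, returns to its starting node, and waits out the period. This route does not depend on $\alpha$ or $S$.

\begin{theorem}\label{th:heavy}
There is a computable $\beta_0(e,\epsilon)>0$ such that, if \eqref{eq:A} holds and $\beta\le\beta_0$, then
\[
W_0+(w-4\epsilon)C\le W^*\le W(\pi_\epsilon)\le W_0+(w+5\epsilon)C .
\]
\end{theorem}

\begin{proof}
We first bound the cost of $\pi_\epsilon$. We then bound from below the time that a fixed route needs for a line, and transfer this bound to routes chosen with feedback.

{\it Step 1: the upper bound.} Consider a line of independent samples. In each full period, the circuit visits its first unvisited member. The members after that one are fresh samples. By Lemma~\ref{lem:comp}(b), the moves visit a further number of them that has mean $G$ and is at most $k$. We count only these visits, so the counts in different periods are independent. By Wald's identity, the expected time to visit $j$ members, from any starting time, is at most
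\begin{equation}\label{eq:wald}
P\Bigl(1+\frac{j+k}{G+1}\Bigr),\qquad\text{where}\quad\frac{P}{G+1}=w+\frac{w+2}{G+1}\le w+4\epsilon .
\end{equation}
Also $F_c\le2P|c|$. Lemma~\ref{lem:dec}(b) gives
\[
W(\pi_\epsilon)\le W_0+(w+4\epsilon)C+P(k+1).
\]
This proves the upper bound when $\beta P(k+1)\le\epsilon$.

{\it Step 2: fixed moves.} Put $b=kT$, and let $\mathcal U$ be the finite set of sequences of $b/\ell$ consecutive moves. For $u\in\mathcal U$ and a line $y_1,\ldots,y_k$ released in slot $1$, let $\tau_u$ be the end time of the slot in which $y_k$ is served. Put $\tau_u=b$ if $y_k$ is not served.

Split $[0,b)$ into $k$ windows of length $T$. Let $\nu$ be the index of the window in which $y_k$ is served, with $\nu=k$ if there is none. At the start of a window, the members after the first unserved one are fresh samples. Releasing them at once can only help. Hence, given the past, the expected number served in the window is at most $G+1$. The number served in the first $\nu$ windows, plus $\nu$, is at least $k$. By optional stopping, $k\le(G+2)\E\nu$.

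Since $\tau_u\ge T(\nu-1)$, we get $\E\tau_u\ge kw-T$. Lines that are not good contribute at most $3\delta kb=T$. Therefore
\begin{equation}\label{eq:fixed}
\E\bigl[\tau_u\,1\{\text{the line is good}\}\bigr]\ge kw-2T\qquad\text{for every }u\in\mathcal U .
\end{equation}

{\it Step 3: patches.} Call the alerts of generations $1,k+1,2k+1,\ldots$ {\it heads}. The {\it patch} of a head consists of the head and the next $k-1$ generations of its descendants, with their locations. Members of the last of these generations are {\it leaves}. Let $X_u$ be the sum of $\tau_u$ over the good lines that run from the head to a leaf. The number of leaves has mean $\rho^{k-1}\ge1-k\beta$ and second moment at most $1+k\sigma^2$. By \eqref{eq:fixed},
\[
\E X_u\ge x_0:=(1-k\beta)kw-2T,\qquad \E X_u^2\le\psi:=b^2(1+k\sigma^2).
\]
The inequality $\exp(-x)\le1-x+x^2/2$ for $x\ge0$ gives
\[
\E\exp\bigl(2(x_0-1-X_u)/\psi\bigr)\le1 .
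\]
For a sequence of independent patches, define
\[
\Xi=\max_{u\in\mathcal U}\ \sup_{n\ge0}\ \sum_{i=1}^n\bigl(x_0-1-X_u^{(i)}\bigr).
\]
The maximal inequality for nonnegative supermartingales shows that $\Pr(\Xi>x)\le|\mathcal U|\exp(-2x/\psi)$. Integrating,
\begin{equation}\label{eq:Xi}
\E\,\Xi\le\tfrac12\psi\,(1+\ln|\mathcal U|).
\end{equation}

{\it Step 4: arbitrary policies.} Let $W(\pi)<\infty$ and let $t$ be a large integer. Consider only families with root time at most $t$. They contain on average
\[
H=\frac{\alpha t}{1-\rho^k}\ge\frac{\alpha t}{k\beta}
\]
heads, and at most as many leaves. By Lemma~\ref{lem:dec}(c), on average $H-o(t)$ of these heads arrive before time $2t$.

For each interval $[i,i+1)$ with $0\le i<2t$, prepare a separate sequence of independent patches. When a head arrives in that interval, give it the next patch of the sequence. This does not change the law of the system, because nothing about a patch is seen before its head arrives.

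For a leaf $c$, let $\Delta_c$ be the time from the arrival of its head to the service of $c$, truncated at $b$. Put $\Delta_c=b$ if $c$ is never served. Suppose the head arrives in $[i,i+1)$, and let $u$ be the sequence of moves induced by the actual route on $[i,i+b]$. If the line from the head to $c$ is good, Lemma~\ref{lem:comp}(a) gives $\tau_u\le\Delta_c+2$. The sequence $u$ and the number of heads in the interval depend on the patches. However, $\Xi$ covers every value of both. Summing over the $2t$ intervals and using \eqref{eq:Xi},
\begin{equation}\label{eq:leaves}
\E\sum_{\text{leaves }c}\Delta_c\ge(x_0-3)H-t\psi(1+\ln|\mathcal U|)-o(t).
\end{equation}

For any alert $c'$, the quantity $\min\{F_{c'},b|c'|\}$ is at least the sum of $\Delta_c$ over the leaves $c$ on its line. A leaf $c$ lies on the lines of $1/\beta$ alerts on average. Their number is independent of $\Delta_c$, because the descendants of $c$ are hidden until $c$ is served. Thus Lemma~\ref{lem:dec}(a) and \eqref{eq:leaves} give
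\[
\beta\,\bigl(W(\pi)-W_0\bigr)\ge w-k\beta-\frac{2T+3}{k}-\beta\,\frac{\psi}{\alpha}\,(1+\ln|\mathcal U|).
\]
(If $x_0<3$, the right side is negative and the inequality is trivial.) Now $(2T+3)/k\le3\epsilon$, and $\psi/\alpha\le b^2(\epsilon^{-3}+k/\epsilon)$ by \eqref{eq:A}. So the two terms containing $\beta$ total at most $\epsilon$ once $\beta$ is below a threshold that depends only on $e$ and $\epsilon$.
\end{proof}

Letting $\epsilon$ tend to zero identifies the heavy traffic limit. Let $z$ be a periodic route through all the stations. Let $t_j(z)$ be the expected time it takes to visit $j$ independent samples from $\mu$ in order, from the worst starting time. Define
\[
w(z)=\limsup_{j\to\infty}\frac{t_j(z)}{j},\qquad w_\infty=\inf_z w(z).
\]
In words, a hidden target jumps to a random station each time it is caught. The constant $w_\infty$ is the least mean time per catch for a searcher who follows a fixed route.

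\begin{theorem}\label{th:limit}
Fix the network, $\mu$ and the law of $S$, and let $\alpha$ increase to $1/\E S$. Then
\[
\lim\,(1-\rho)\,W^*=\frac{\E S^2}{2\,\E S}+w_\infty .
\]
A fixed periodic route with service on contact attains this limit to within any prescribed error.
\end{theorem}

\begin{proof}
We have $\beta W_0\to\E S^2/(2\E S)$. For a periodic route $z$, Lemma~\ref{lem:dec}(b) gives $\beta(W-W_0)\le\beta^2\sum_j\rho^{j-1}t_j(z)$. The upper limit of the right side is at most $w(z)$.

Conversely, for all small $\epsilon$, condition \eqref{eq:A} holds near the limit. By \eqref{eq:wald}, $w_\infty\le w+4\epsilon$. Theorem~\ref{th:heavy} then gives $\liminf\beta(W^*-W_0)\ge w_\infty-8\epsilon$.
\end{proof}

\begin{remark}
Take the network to be a complete graph on the stations. Theorem~\ref{th:limit} then covers every polling system with a common service time distribution and deterministic switchover times that form a metric. No symmetry between the queues is needed.
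\end{remark}

\subsection{Reduced Order Linear Program}

We now assume \eqref{eq:A} and $\beta>\beta_0$. We choose new parameters. For an integer $k$, large in terms of $e$ and $\epsilon$ only, put
\[
T=k^8,\qquad h=k^5,\qquad\delta=k^{-10},
\]
and apply Lemma~\ref{lem:cells}. With $n_Q$ the number of cells, let
\[
N=\frac{2n_Q(n_Q+1)T}{\ell},\qquad q=\Bigl\lceil\frac{\alpha}{2kN}\Bigr\rceil,\qquad L=\Bigl\lceil\frac{12k^2NT^2}{(\epsilon\beta_0)^3}\Bigr\rceil .
\]

The reduced MDP runs for $T/\ell$ slots and follows the families whose roots arrive in $[0,T)$. The controller first picks a starting node. In each slot it builds a move, one step at a time. A {\it tracked} alert is an unserved alert that is either {\it ready} or {\it deferred}. An alert may also be {\it dropped}, after which it and its descendants are ignored. The rules are as follows.
\begin{enumerate}
\item At the start of a slot, the deferred alerts and all the roots of that slot become ready.
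\item A step serves the ready alerts in its cell. A child that does not form a good pair with its parent is dropped. A child in the same heavy cell is served in the next tour of the same step, or dropped if no tour remains. Every other child is deferred.
\item After each application of rule 1 or 2, the numbers of ready and of deferred alerts in each cell are rounded down to the set $\{0,q,\ldots,Lq\}$. The surplus alerts are dropped, chosen without regard to their descendants.
\item At the end of each slot, each tracked alert costs $\ell/\beta$.
\end{enumerate}

Rule 3 partitions the count vectors into boxes and represents each box by its least element. This is the use of monotonicity made by Park et al.\ (2011), who pass to the most favorable successor in their partial order. At most $N$ counts are rounded in all.

A state consists of the slot, the part of the move made so far, and the rounded counts. Goodness depends only on cells, so these states form an MDP. Its numbers of states and actions are bounded in terms of $e$ and $\epsilon$. With $g_u(i)$ and $P_u(i,j)$ denoting its costs and transition probabilities, its exact LP is
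\begin{equation}\label{eq:LP}
\max\sum_i v(i)\quad\text{subject to}\quad v(i)\le g_u(i)+\sum_jP_u(i,j)\,v(j)\quad\forall\, i,u,
\end{equation}
where $v=0$ at terminal states. Let $V$ be the value of the optimal solution at the initial state. Let $n_0=\alpha T/\beta$, the expected total size of the families followed.

The policy $\pi_{LP}$ serves on contact and works in periods of length $P=T+k+2$. In each period it runs a greedy, hence optimal, policy of the reduced MDP on the families whose roots arrive in the first $T$ time units. It performs move $s$ during the interval
\[
[\,\ell+(s-1)(1+\delta)\ell,\ \ \ell+s(1+\delta)\ell\,]
\]
of the period. The moves end by time $T+1$. It then makes $k$ circuits, returns to the starting node, and waits out the period.

This policy uses only available information. Move $s$ begins after the roots of slot $s$ have arrived. By induction, every alert that a step serves in the MDP has really been served by the end of that step, so its children are known. Children that are learned early are withheld from the MDP until it serves their parent. In particular, the route in a period depends only on the families followed in that period.

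\begin{theorem}\label{th:LP}
Suppose that \eqref{eq:A} holds and $\beta>\beta_0$. For a computable $k=k(e,\epsilon)$, the number $W_{low}=W_0+V/n_0-\ell$ satisfies
\[
W_{low}\le W^*\le W(\pi_{LP})\le W_{low}+\epsilon .
\]
\end{theorem}

The proof rests on two claims, which are proved in the Appendix.

\begin{claim}\label{cl:low}
For every policy and every integer $j\ge0$,
\[
\E\sum_{jT\le r_c<(j+1)T}\min\{F_c,T\}\ge V-\ell n_0 .
\]
\end{claim}

\begin{claim}\label{cl:up}
Under $\pi_{LP}$ we have $F_c\le2P|c|$. The expected total lag of the families whose roots arrive in one period is at most $V+o(1)\,n_0$. Here $o(1)$ tends to zero as $k\to\infty$, at a computable rate that depends only on $e$ and $\epsilon$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{th:LP}]
Claim~\ref{cl:low} and Lemma~\ref{lem:dec}(a), with $b=T$, give the lower bound. The families of one period have expected total size $\alpha P/\beta\ge n_0$. Hence Claim~\ref{cl:up} and Lemma~\ref{lem:dec}(b) give $W(\pi_{LP})\le W_0+V/n_0+o(1)$. Since $\ell\le k^{-10}$, the gap is at most $\epsilon$ for large $k$.
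\end{proof}

\begin{remark}
The individual stations are used only to choose the cells and find their masses. The coefficients of \eqref{eq:LP} are one-step costs and transition probabilities. They are determined by the cells, their masses, $\alpha$ and the law of $S$.
\end{remark}

\section{Perimeter Patrol Problem}\label{sec:patrol}

A perimeter is a network with one edge. The gap in Theorem~\ref{th:main} becomes a relative one as soon as the alerts are spread out.

\begin{corollary}\label{cor:rel}
Fix $\kappa,\epsilon>0$. For every perimeter instance with $\bar d\ge\kappa$, the construction of Theorem~\ref{th:main}, with size $M(1,\kappa\epsilon)$, gives
\[
W(\pi)\le(1+\epsilon)W^*\quad\text{and}\quad W_{low}\ge(1-\epsilon)W^* .
\]
This holds for every number of stations, every service time distribution with finite variance, and every load $\rho<1$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:crude}, $\kappa(W_0+C)\le W^*$.
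\end{proof}

The layout studied by Park et al.\ has equally likely stations at nodes $0,3,7,11$ out of $15$, and $\bar d=7/30$. For $m\ge2$ evenly spaced and equally likely stations, $\bar d\ge1/6$. To see this, pair each station with the one $\lfloor m/2\rfloor$ places ahead, which is at distance at least $1/3$. In this symmetric case the heavy traffic constant can be evaluated.

\begin{corollary}
For $m\ge2$ evenly spaced and equally likely stations, $w_\infty=(m-1)/(2m)$. Patrolling in one direction is asymptotically optimal in heavy traffic among all dynamic policies.
\end{corollary}

\begin{proof}
The one-directional route has $w(z)=(m-1)/(2m)$, the mean forward distance between two samples. For the lower bound, fix a route and a time $T$. The route makes $n\le mT+1$ station visits in that time, if consecutive visits to one station are counted once.

Let $p_i$ be the probability that the first unvisited sample is at station $i$. A visit to a station holding probability $p$ clears $pm/(m-1)$ samples on average, and spreads $p$ evenly over the other stations. It therefore changes $\sum_ip_i^2$ by $(2p-mp^2)/(m-1)$. Summing over the visits gives $m\sum p^2\le2\sum p+m$. Since $mp^2\ge4p-4/m$, we get $\sum p\le2n/m+m/2$.

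So any route clears on average at most $G_T=2mT/(m-1)+O(m)$ samples in time $T$. The window argument in Step 2 of the proof of Theorem~\ref{th:heavy} gives $j\le(G_T+1)(t_j(z)/T+1)$. Hence $w(z)\ge T/(G_T+1)$. Let $T\to\infty$.
\end{proof}

At low load the situation is different. As $\alpha\to0$, the one-directional patrol has mean wait $1/2$, whereas $W^*$ tends to $\bar d\le1/4$. Corollary~\ref{cor:rel} covers all the loads between these two extremes.

\section{Conclusions}\label{sec:con}

The dynamic repairman problem on a network admits arbitrarily close upper and lower bounds, from a computation whose size does not depend on the number of stations or on the load. Near saturation, a periodic route is nearly optimal among all policies. Away from saturation, a reduced MDP with a bounded horizon suffices.

The results have limits. The number $M(e,\epsilon)$ produced by our proof is an iterated exponential, so the construction is not a practical algorithm. The relative guarantee is not uniform as $\bar d\to0$. The travel clock relies on a single vehicle and on the mean waiting time criterion. Several vehicles, controlled dwell times and a worst delay cost all remain open.

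\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. {\it J. ACM} 45.

Berman, O., R. C. Larson, S. S. Chiu. 1985. Optimal server location on a network operating as an $M/G/1$ queue. {\it Oper. Res.} 33.

Bertsimas, D. J., G. van Ryzin. 1991. A stochastic and dynamic vehicle routing problem in the Euclidean plane. {\it Oper. Res.} 39.

Bertsimas, D. J., H. Xu. 1993. Optimization of polling systems and dynamic vehicle routing problems on networks. Working paper, MIT.

Boxma, O. J., H. Levy, J. A. Weststrate. 1991. Efficient visit frequencies for polling tables: minimization of waiting cost. {\it Queueing Systems} 9.

Bullo, F., E. Frazzoli, M. Pavone, K. Savla, S. L. Smith. 2011. Dynamic vehicle routing for robotic systems. {\it Proc. IEEE} 99.

Coffman, E. G., E. N. Gilbert. 1987. Polling and greedy servers on a line. {\it Queueing Systems} 2.

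de Farias, D. P., B. Van Roy. 2003. The linear programming approach to approximate dynamic programming. {\it Oper. Res.} 51.

Fuhrmann, S. W., R. B. Cooper. 1985. Stochastic decompositions in the $M/G/1$ queue with generalized vacations. {\it Oper. Res.} 33.

Hofri, M., K. W. Ross. 1987. On the optimal control of two queues with server setup times and its analysis. {\it SIAM J. Comput.} 16.

Hu, Y., J. Dong, O. Perry. 2022. Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times. {\it Ann. Appl. Probab.} 32.

Liu, Z., P. Nain, D. Towsley. 1992. On optimal polling policies. {\it Queueing Systems} 11.

Manne, A. S. 1960. Linear programming and sequential decisions. {\it Management Sci.} 6.

Olsen, T. L., R. D. van der Mei. 2003. Polling systems with periodic server routeing in heavy traffic: distribution of the delay. {\it J. Appl. Probab.} 40.

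Park, M., K. Kalyanam, S. Darbha, P. Chandler, M. Pachter. 2011. Bounding procedures for stochastic dynamic programs with application to the perimeter patrol problem. arXiv:1108.3299.

Reiman, M. I., L. M. Wein. 1998. Dynamic scheduling of a two-class queue with setups. {\it Oper. Res.} 46.

Resing, J. A. C. 1993. Polling systems and multitype branching processes. {\it Queueing Systems} 13.

Sitters, R. 2021. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. {\it SIAM J. Comput.} 50.

Whitt, W. 1978. Approximations of dynamic programs, I. {\it Math. Oper. Res.} 3.

\endgroup

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:dec}}

Let $t_i$ be the reading of the travel clock at the $i$th service. Let $r_{(1)}\le r_{(2)}\le\cdots$ list the numbers $r_c$, one for each alert. If some $t_i$ is infinite with positive probability, then $W(\pi)=\infty$, the hypotheses of (b) and (c) fail, and (a) is trivial.

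Otherwise $B_i$ is $t_i$ plus the durations of the first $i-1$ services. Each duration has mean $\E S$, because it is hidden when the alert is chosen. So
\[
\E[B_i-A_i]=\E t_i+(i-1)\E S-i/\alpha .
\]
The same formula holds for the $M/G/1$ queue without travel. There $t_i=r_{(i)}$, and the left side tends to $W_0$. Hence
\[
W(\pi)=W_0+\limsup_{n\to\infty}\frac{\E Y_n}{n},\qquad Y_n=\sum_{i=1}^n\bigl(t_i-r_{(i)}\bigr).
\]

Let $R(s)$ count the alerts with $r_c\le s$, and let $D(s)\le R(s)$ count those served by time $s$. Then $Y_n=\int_0^\infty(\min\{R,n\}-\min\{D,n\})\,ds$. Therefore
\begin{equation}\label{eq:Y}
Y_n\ge\sum_{r_c\le s}\min\{F_c,\,s-r_c\}\qquad\text{whenever }R(s)\le n .
\end{equation}
By the law of large numbers, $R(t)/t\to\alpha/\beta$ and $t^{-1}\sum_{r_c\le t}|c|\to\alpha/\beta^2$ in $L^1$. In particular, both are uniformly integrable.

(a) Fix $\eta>0$, and take $s=(1+\eta)t$ and $n=\lceil(1+2\eta)\alpha t/\beta\rceil$. The right side of \eqref{eq:Y} is at least
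\[
\sum_{r_c\le t}\min\{F_c,b|c|\}-\sum_{r_c\le t}b|c|\,1\{b|c|>\eta t\}.
\]
The second sum has mean $o(t)$. The event $R(s)>n$ has probability tending to zero, so it contributes $o(t)$ to the mean of the first sum. Divide by $n$, let $t\to\infty$, and then let $\eta\to0$.

(b) List the alerts family by family. The first $n$ services take place no later than the services of the first $n$ listed alerts. So $Y_n$ is at most the total lag of those alerts. Take $t=(1+\eta)n\beta/\alpha$. If $R(t)\ge n$, this total is at most $\sum_{r_c\le t}F_c$. In any case it is at most $b$ times the sum of $|c|$ over the first $n$ families. By uniform integrability, the event $R(t)<n$ contributes $o(n)$. Divide by $n$ and pass to the limits as before.

(c) Take $s=2t$ and $n=\lceil3\alpha t/\beta\rceil$. Each alert in question contributes at least $t$ to \eqref{eq:Y}. Their expected number is therefore at most
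\[
\E Y_n/t+\E\bigl[R(t)\,1\{R(2t)>n\}\bigr]=O(1)+o(t).\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:cells}}

{\it Choice of the cells.} Let $y,y'$ be independent samples from $\mu$. Put $\Lambda=2400\,e^3/\delta^3$ and $\ell_j=\delta\,(\delta/(2\Lambda))^j$. The intervals $(2\ell_{j+1},2\ell_j]$ with $0\le j<1/\delta$ are disjoint. So one of them contains $d(y,y')$ with probability at most $\delta$. For that $j$, put $\ell=\ell_j$ and $g=\ell/\Lambda$. Then
\[
\Pr\bigl(\delta g<d(y,y')\le2\ell\bigr)\le\delta .
\]

Orient the edges. Cut each edge at distances $a,a+g,a+2g,\ldots$ from its tail, where $a$ is uniform on $(0,g)$. A path of length at most $\delta g$ contains a cut point with probability at most $\delta$. Hence we can fix $a$ so that no station or vertex is a cut point and
\[
\Pr\bigl(d(y,y')\le\delta g\text{ and }y,y'\text{ lie in different cells}\bigr)\le\delta .
\]

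There are at most $1/g+2e$ cells and at most $1/g+e$ cut points, which proves (a). A cell without a vertex is a segment of length $g$. Every cell has total length at most $2eg$. So its tour has length at most $\gamma:=4eg$, and its diameter is at most $\gamma/2$.

A pair that is not good has $d(y,y')\le\ell+\gamma\le2\ell$. It therefore falls under one of the two events displayed above, or it lies in a single cell that is not heavy. The last event has probability at most $\delta$. This proves (b).

{\it Duration of the induced steps.} Let $z$ be a route on $[0,\ell]$. Suppose it touches the cells $Q_1,\ldots,Q_p$ first at times $0=t_1\le\cdots\le t_p$, with nodes $x_1,\ldots,x_p$. Put $t_{p+1}=\ell$ and let $x_{p+1}$ be the final node. Each $x_i$ is within $\gamma/2$ of $z(t_i)$. Reaching $x_1$ from the starting node takes time at most $\gamma$.

Consider the time from the arrival at $x_i$ to the arrival at $x_{i+1}$. Call the amount by which it exceeds $t_{i+1}-t_i$ the {\it excess} of $Q_i$. The excess is at most $2\gamma/\delta$ for a special cell and at most $2\gamma$ for an ordinary one. There are at most $1/\delta+e+1\le3e/\delta$ special cells.

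Put $J=16e/\delta$. Call an ordinary cell $Q_i$ {\it exceptional} if one of the following holds:
\begin{itemize}
\item $t_{i+1}-t_i>Jg$;
\item $x_i$ is within distance $(J+2)g$ of a vertex or of $z(0)$;
\item $i=p$.
\end{itemize}
The first condition holds at most $\ell/(Jg)$ times. The points in the second lie in $2e+2$ segments of length at most $(J+2)g$, each of which meets at most $J+4$ ordinary cells. So there are at most $\ell/(Jg)+9eJ$ exceptional cells.

We show that the other ordinary cells have no excess. Use coordinates on the edge in which $x_i=0$ and $Q_i=[0,g]$. The interval $I=[-(J+2)g,(J+2)g]$ contains neither a vertex nor $z(0)$. The route first touches $Q_i$ at $0$, so it has already covered the left half of $I$. During $[t_i,t_{i+1}]$ it stays in $[-Jg,Jg]$.

Suppose the cell $[g,2g]$ had been touched before $t_i$. Then the route reached it from the right end of $I$, and so touched every cell to the right of $Q_i$ that meets $I$. No new cell could then be touched at time $t_{i+1}$, a contradiction. Hence $Q_{i+1}=[g,2g]$ and $x_{i+1}=g$. Crossing $Q_i$ takes time $g\le t_{i+1}-t_i$, as required.

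The total duration is therefore at most
\[
\ell+\gamma+\frac{6e\gamma}{\delta^2}+2\gamma\Bigl(\frac{\ell}{Jg}+9eJ\Bigr)\le\ell+\frac{\delta\ell}{2}+\frac{300e^2\gamma}{\delta^2}=(1+\delta)\ell .\tag*{$\square$}
\]

\section{Proofs of Claims~\ref{cl:low} and~\ref{cl:up}}

Let $c$ belong to a family followed by the reduced MDP. Define $\hat F_c$ to be $\ell$ times the number of slot ends at which some member of the line of $c$ is tracked. At most one member is tracked at a time. The descendants of a tracked alert are hidden from the controller, so it lies on $1/\beta$ lines on average. Hence the expected cost in the MDP is $\E\sum_c\hat F_c$.

\begin{proof}[Proof of Claim~\ref{cl:low}]
Shift the time origin to $jT$. Run the given policy $\pi$, and control the MDP with the steps that its route induces. They are admissible by Lemma~\ref{lem:cells}(c). We first prove the following.

\medskip
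$(*)$ {\it Suppose $\pi$ serves an alert $c$ of these families at time $t$, in slot $s$. After the steps induced up to time $t$, either the MDP has served $c$ or it has dropped a member of the line of $c$.}
\medskip

Use induction along the line, and suppose that nothing on it has been dropped. If $c$ lies in the same heavy cell as its parent, it was served in the same step. Otherwise $c$ is a root, or it is more than $\ell$ from its parent. In the latter case $\pi$ served the parent before slot $s$, and hence so did the MDP. Either way, $c$ became ready no later than the start of slot $s$. Its cell has been touched in slot $s$ by time $t$, so it has been served. This proves $(*)$.

Now give the controller of the MDP the following information:
\begin{itemize}
\item the random seed of $\pi$, and all families with earlier roots;
\item the times and locations of the roots up to the end of the current slot;
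\item the service time and the children of every alert that the MDP has served;
\item the service times and all descendants of the dropped alerts.
\end{itemize}
By $(*)$, this determines the route of $\pi$ until it next touches a new cell or the slot ends. So it determines the next action. The information is independent of the roots of later slots and of the descendants of the tracked alerts. The transition probabilities are therefore unchanged. Summing the inequalities of \eqref{eq:LP} along the trajectory gives $V\le\E\sum_c\hat F_c$.

Suppose a member of the line of $c$ is tracked at the end of slot $s$. By $(*)$, $\pi$ has not served it before time $s\ell$, so $F_c\ge s\ell-r_c$. It follows that $\hat F_c\le\min\{F_c,T\}+\ell$. Summing over $c$ proves the claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:up}]
Every interval of length $2P$ contains a circuit, so $F_c\le2P|c|$. Claim~\ref{cl:low}, applied to the repeated circuit, gives
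\begin{equation}\label{eq:V}
V/n_0\le1/\beta+\ell .
\end{equation}
Call a family of the period {\it early} if its root arrives in $[0,T)$, and {\it late} if its root arrives in $[T,P)$. Because of the $k$ final circuits, every early alert with $|c|\le k$ is served within the period. We divide the alerts into five classes, and bound the expected total lag of each class divided by $n_0$.

{\it Class 1: alerts with $|c|>k$.} They contribute at most
\[
\frac{2P^2}{T}\sum_{j>k}j(1-\beta_0)^{j-1}=o(1).
\]
In the remaining classes $|c|\le k$. In particular, no member of the line is dropped for lack of a tour.

{\it Class 2: early alerts whose line is not good.} By Lemma~\ref{lem:cells}(b), they contribute at most $3\delta kP=o(1)$.

{\it Class 3: early alerts with a member of their line dropped by rounding.} Let $Z$ be the total size of the early families. The size of one family has second moment $(1+\sigma^2-\rho^2)/\beta^3$. By \eqref{eq:A},
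\[
\E Z^2\le\Bigl(\frac{\alpha T}{\beta}\Bigr)^2+\frac{\alpha T(1+\sigma^2)}{\beta^3}\le\frac{3\alpha^2T^2}{(\epsilon\beta_0)^3}.
\]
If $Z\le Lq$, each rounding drops at most $q-1$ alerts. So the expected number dropped by rounding is at most
\[
N(q-1)+\E\bigl[Z\,1\{Z>Lq\}\bigr]\le\frac{\alpha}{2k}+\frac{\E Z^2}{Lq}\le\frac{\alpha}{k}.
\]
Each lies on $1/\beta$ lines on average. The class contributes at most $P/(kT)=o(1)$.

{\it Class 4: the other early alerts.} No member of their lines is dropped. Suppose the root of $c$ arrives in slot $s_0$. If the MDP serves $c$ in slot $s$, then $\hat F_c=(s-s_0)\ell$ and
\[
F_c\le\ell+s(1+\delta)\ell-(s_0-1)\ell\le\hat F_c+2\ell+\delta T .
\]
If the MDP never serves $c$, then $\hat F_c\ge T-r_c$, and so $F_c\le\hat F_c+k+2$. Such an alert has $r_c>T-h$ or $\hat F_c\ge h$. The expected number of them is thus at most $\alpha h/\beta+V/h$. By \eqref{eq:V}, the class contributes at most
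\[
\frac{V}{n_0}+2\ell+\delta T+(k+2)\Bigl(\frac hT+\frac{V}{hn_0}\Bigr)=\frac{V}{n_0}+o(1).
\]

These four estimates and \eqref{eq:V} show that, for large $k$,
\begin{equation}\label{eq:early}
\E\sum_{c\text{ early}}F_c\le2\alpha T/\beta^2 .
\end{equation}

{\it Class 5: late alerts with $|c|\le k$.} The MDP never follows these alerts. We show that the route of the next period nevertheless serves most of them quickly.

Measure time from the start of the next period. For $j=1,\ldots,k$, let $I_j=[2(j-1)h,2jh]$, and let $U_j$ be the set of stations not visited during $I_j$. Let $N_j(U)$ count the roots that arrive at stations in $U$ during the first half of $I_j$. These roots are early, and each one counted by $N_j(U_j)$ has lag at least $h$. By \eqref{eq:early},
\[
\sum_{j=1}^k\E N_j(U_j)\le\frac{2\alpha T}{\beta^2h}.
\]

List the stations edge by edge, in order along each edge. The part of the network visited during $I_j$ is connected. Its complement therefore meets each edge in at most two intervals, and $U_j$ consists of at most $2e$ runs of the list. The centered Poisson counts along the list form a martingale with total variance $\alpha h$. By Doob's inequality, its largest absolute value has mean at most $2\sqrt{\alpha h}$. Hence
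\[
\alpha h\,\E\mu(U_j)\le\E N_j(U_j)+8e\sqrt{\alpha h}.
\]
Summing over $j$, and using $\alpha\ge\epsilon^3$ and $\beta>\beta_0$,
\[
\sum_{j=1}^k\E\mu(U_j)\le\frac{2T}{\beta^2h^2}+\frac{8ek}{\sqrt{\alpha h}}=O(k^{-3/2}).
\]

A late alert with line $y_1,\ldots,y_{|c|}$ is served by time $2kh$, unless $y_j\in U_j$ for some $j$. Its line is independent of the route of the next period, so this exception has probability $O(k^{-3/2})$. Even then, the $k$ circuits of that period serve it. The late families have expected total size $n_0(k+2)/T$. The class therefore contributes at most
\[
\frac{k+2}{T}\Bigl(k+2+2kh+P\cdot O(k^{-3/2})\Bigr)=O(k^{-1/2}).
\]

All the implied constants are explicit and depend only on $e$ and $\epsilon$. Adding the five classes proves the claim.
\end{proof}

\end{document}
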